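# The Restricted Isometry Threshold for Sparse Recovery from Saturated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Foucart and Needham showed that $\ell_1$-minimization recovers sparse vectors from saturated Gaussian measurements, exactly at small magnitudes and approximately at larger ones. Their first result rests on a modified ($\ell_1/\ell_2$) restricted isometry property, while the second seemed to need Gaussianity. We determine how far this property reaches for arbitrary matrices. Let $\beta\ge16$ bound the signal magnitude relative to the saturation level, and let the mean square of the matrix entries be at most $1+\kappa$ times its Gaussian value, where $\kappa\ge0$. For sparsity levels $s>(1+\kappa)\beta$, the critical restricted isometry constant on effectively $324s$-sparse vectors equals
$$\beta^{-2}\exp\big(-\sqrt{2\pi}\,\kappa\beta\big)$$
up to absolute factors. Below this threshold, $\ell_1$-minimization exactly recovers every $s$-sparse vector of magnitude at most $\beta$. Above it, we construct matrices for which all the measurements of such a vector saturate, so that no decoder is exact. These matrices have $O_{\beta,\kappa}(s\ln(eN/s))$ rows in dimension $N$, and they also satisfy the classical restricted isometry property. The mean square is a borderline normalization. Under a bound on the $q$th mean of the row norms, the threshold is a power of $\beta$ when $q>2$ and $s$ is large enough. No positive threshold exists when $1\le q<2$ and $\beta$ is large enough.

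*Key words and phrases:* compressive sensing, saturation, restricted isometry properties, sign product embedding, lower bounds.

*AMS classification:* 94A12, 46B09, 60D05, 90C05.

## 1 Introduction

We ask how accurately a matrix must preserve the norms of sparse vectors for recovery to be guaranteed under heavy saturation. This section reviews what is known about saturated measurements, defines the matrix properties involved, and states matching upper and lower bounds.

### 1.1 Saturated measurements

Let $\mathbf A\in\mathbb R^{m\times N}$ have rows $\mathbf a_1^\top,\dots,\mathbf a_m^\top$. For a saturation level $\mu>0$, put $\mathcal S(t)=\max\{-\mu,\min\{t,\mu\}\}$. A sparse vector $\mathbf x$ is observed through $\mathbf y=\mathcal S(\mathbf{Ax})$, with $\mathcal S$ acting entrywise. It is estimated by the linear program
$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to }\mathcal S(\mathbf{Az})=\mathbf y.\tag{1}$$

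Laska, Boufounos, Davenport, and Baraniuk [11] treated light saturation by showing that random matrices tolerate the loss of some rows. Foucart and Needham [7] analyzed (1) for independent $\mathcal N(0,\sigma^2)$ entries, in terms of the magnitude $\sigma\|\mathbf x\|_2/\mu$. With order $s\ln(eN/s)$ measurements, they obtained exact recovery of $s$-sparse vectors up to a small constant magnitude. For magnitudes up to an arbitrary $\beta$, they obtained relative error $\delta$ from $C_\beta\delta^{-4}s\ln(eN/s)$ measurements.

Foucart and Li [6] extended both results to noisy measurements. Abdalla, Freeman, Ramos, and Taylor [1] proved stable injectivity at all bounded magnitudes for independent random rows, under small-ball and reverse small-ball conditions. They also found the sharp order of the stability constant for rows uniform on a sphere. Random measurements are studied in a learning context in [16]. For deterministic frames, Alharbi et al. [2] showed that injectivity on a ball is equivalent to the nonsaturated rows spanning the space at each point of the ball. To use this criterion, one must first know that enough rows escape saturation.

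### 1.2 Restricted isometry properties

A vector $\mathbf u$ is effectively $k$-sparse, written $\mathbf u\in\Sigma_k^{\rm eff}$, if $\|\mathbf u\|_1\le\sqrt k\|\mathbf u\|_2$. For $k\ge N$, every vector qualifies. Fix a scale $\sigma>0$ and set $\lambda:=\sqrt{2/\pi}$.

We say that $\mathbf A$ has the *modified restricted isometry property* $\mathrm{RIP}(k,\delta)$ if
$$\left|\frac{\|\mathbf{Au}\|_1}{\lambda\sigma m}-\|\mathbf u\|_2\right|\le\delta\|\mathbf u\|_2\qquad\text{for all }\mathbf u\in\Sigma_k^{\rm eff}.\tag{2}$$
It has the *sign product embedding property* $\mathrm{SPEP}(k,\varepsilon)$ of [9, 14] if
$$\left|\frac{\langle\operatorname{sgn}(\mathbf{Au}),\mathbf{Av}\rangle}{\lambda\sigma m}-\langle\mathbf u,\mathbf v\rangle\right|\le\varepsilon\qquad\text{for all unit vectors }\mathbf u,\mathbf v\in\Sigma_k^{\rm eff}.\tag{3}$$
Taking $\mathbf v=\mathbf u$ shows that $\mathrm{SPEP}(k,\varepsilon)$ implies $\mathrm{RIP}(k,\varepsilon)$.

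These are the properties in Corollary 5 and Lemma 4 of [7], imposed here on single effectively sparse vectors. Foucart [5] proved that (2) suffices to estimate directions in one-bit compressive sensing. Dirksen, Jung, and Rauhut [4] used this fact to handle circulant matrices.

The remark closing Section 2 of [7] attributes the small-magnitude result to (2) and to the null space property. It also notes that the arguments for larger magnitudes seem specific to Gaussian matrices. This suggests a question: *up to what magnitude does (2), or (3), guarantee recovery?* The classical $\ell_2$ restricted isometry property cannot go beyond magnitude one, because a matrix with entries $\pm\sigma$ saturates completely on any larger $1$-sparse vector.

The answer turns out to depend on the lengths of the rows. Our main normalization is the energy bound
$$\frac1{mN}\sum_{i,j}A_{i,j}^2\le(1+\kappa)\sigma^2,\qquad\kappa\ge0.\tag{4}$$
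Gaussian matrices have $\kappa$ close to zero. Any classical upper bound $\|\mathbf{Au}\|_2^2\le(1+\kappa)\sigma^2m\|\mathbf u\|_2^2$ on sparse vectors implies (4).

### 1.3 Overview of the results

The following theorem locates the thresholds for both (2) and (3), up to factors independent of all parameters.

**Theorem 1.** *Let $\beta\ge2$ and $\kappa\ge0$, and define*
$$\varepsilon_*:=\frac1\beta\exp\Big(-\sqrt{\frac\pi2}\,\kappa\beta\Big).$$

*(a) Let $s$ be an integer with $(1+\kappa)\beta<s\le N$. Suppose that $\mathbf A$ satisfies (4) and either $\mathrm{RIP}(324s,c\varepsilon_*^2)$ or $\mathrm{SPEP}(36s,c\varepsilon_*)$. Then every $s$-sparse $\mathbf x$ with $\sigma\|\mathbf x\|_2\le\beta\mu$ is the unique solution of (1) for $\mathbf y=\mathcal S(\mathbf{Ax})$.*

*(b) Suppose that $\varepsilon_*\le1/16$, which is automatic if $\beta\ge16$. Let $1\le k\le N$, let $m\ge C_{\beta,\kappa}\,k\ln(eN/k)$, and let $\mathbf x_0\in\mathbb R^N$ be any unit vector. Then some $\mathbf A\in\mathbb R^{m\times N}$ satisfies (4), $\mathrm{RIP}(k,64\varepsilon_*^2)$, and $\mathrm{SPEP}(k,24\varepsilon_*)$, while*
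$$|\langle\mathbf a_i,\mathbf x_0\rangle|>\sigma/\beta\qquad\text{for all }i.\tag{5}$$

*Here $c>0$ is absolute, and $C_{\beta,\kappa}$ depends only on $\beta$ and $\kappa$.*

Under (5), all the measurements of $\mathbf x=(\beta\mu/\sigma)\mathbf x_0$ saturate. They coincide with those of every larger multiple of $\mathbf x$ and of some smaller multiples. Thus no decoder is exact up to magnitude $\beta$, even on $1$-sparse vectors. Raising the order does not help, since $k=N$ is allowed. Neither does adding the classical restricted isometry property, which our examples also have (Proposition 9).

One can read Theorem 1 as a formula for the largest magnitude guaranteed by a constant $\delta$ in (2), at the sparsity levels allowed in (a). For $\kappa=0$, this magnitude has order $\delta^{-1/2}$. For any fixed $\kappa>0$, however small, it is only
$$\frac{\ln(1/\delta)-2\ln\ln(1/\delta)}{\sqrt{2\pi}\,\kappa}+O_\kappa(1)\qquad\text{as }\delta\to0.$$
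To our knowledge, neither a restricted isometry guarantee at large magnitudes nor a lower bound of this type was previously available.

The mechanism is as follows. Property (2) is insensitive to making a row $w$ times longer and using it $w$ times less often. This is the change of density familiar from the theory of $L_p$-spaces [13]. Moreover, (2) cannot detect a gap of width about $\sqrt\delta$ around zero in the values $\langle\mathbf a_i,\mathbf x_0\rangle/\sigma$. A row for which this value is $t\in(\sqrt\delta,1/\beta)$ saturates once it is stretched by $1/(\beta t)$. Starting from Gaussian rows, the energy cost of stretching all such rows is about
$$\lambda\int_{\sqrt\delta}^{1/\beta}\frac{dt}{\beta t},$$
which equals $\kappa$ when $\sqrt\delta=\varepsilon_*$. Part (b) carries out this construction. Part (a) shows that no matrix can do appreciably better.

The logarithmic integral suggests that the exponent $2$ in (4) is critical. To confirm this, define
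$$M_q(\mathbf A):=\left(\frac1m\sum_{i=1}^m\Big(\frac{\|\mathbf a_i\|_2}{\sigma\sqrt N}\Big)^q\right)^{1/q},$$
with a maximum in place of the mean when $q=\infty$. The condition $M_2(\mathbf A)\le2$ is (4) with $\kappa=3$.

**Theorem 2.** *Let $\beta\ge2$. For $2<q\le\infty$, put $\varepsilon_q:=\beta^{-(q-1)/(q-2)}$, with $\varepsilon_\infty=1/\beta$.*

*(a) Let $2<q\le\infty$, and let $s$ be an integer with $C_q/\varepsilon_q\le s\le N$. If $M_q(\mathbf A)\le2$ and $\mathbf A$ satisfies $\mathrm{RIP}(324s,c_q\varepsilon_q^2)$ or $\mathrm{SPEP}(36s,c_q\varepsilon_q)$, then the conclusion of Theorem 1(a) holds.*

*(b) Let $0<\delta\le1/8$. Suppose either that $2<q\le\infty$ and $\delta\ge C_q\varepsilon_q^2$, or that $1\le q<2$ and $\beta\ge4/(2-q)$. Then, for every $N\ge N_0(q,\beta,\delta)$ and every unit vector $\mathbf x_0\in\mathbb R^N$, some matrix satisfies $M_q(\mathbf A)\le2$, $\mathrm{RIP}(N,\delta)$, and (5).*

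*The constants $c_q,C_q>0$ depend only on $q$.*

We have not tried to optimize numerical constants. Sections 2 and 3 prove the two parts of Theorem 1, and Section 4 proves Theorem 2.

### 1.4 Notation

Dividing $\mathbf A$ and $\mu$ by $\sigma$, we assume from now on that $\sigma=1$. We often use $0.79<\lambda<0.8$. Unit vectors are normalized in $\ell_2$, and $t_+:=\max\{t,0\}$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes on the complement $\overline S$. The nonsaturated measurements of $\mathbf x$ are indexed by
$$\mathcal I_{\rm nonsat}(\mathbf x):=\{i:|\langle\mathbf a_i,\mathbf x\rangle|<\mu\}.$$

## 2 The regime of exact recovery

To prove Theorem 1(a), we attach a weight to each row. Recovery will succeed whenever the nonsaturated rows carry enough weight, and the energy bound will force them to do so.

### 2.1 Auxiliary lemmas

It is enough to work with (3), by the following variant of an argument in [5].

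**Lemma 3.** *If $0<\delta\le1/4$, then $\mathrm{RIP}(9k,\delta)$ implies $\mathrm{SPEP}(k,3\sqrt\delta)$.*

*Proof.* Take unit vectors $\mathbf u,\mathbf v\in\Sigma_k^{\rm eff}$ and set $t=\sqrt\delta$. Then $\|\mathbf u+t\mathbf v\|_1\le\frac32\sqrt k$ and $\frac12\le\|\mathbf u+t\mathbf v\|_2\le\frac32$, so $\mathbf u+t\mathbf v\in\Sigma_{9k}^{\rm eff}$. By convexity of the $\ell_1$-norm,
$$t\,\frac{\langle\operatorname{sgn}(\mathbf{Au}),\mathbf{Av}\rangle}{\lambda m}\le\frac{\|\mathbf A(\mathbf u+t\mathbf v)\|_1-\|\mathbf{Au}\|_1}{\lambda m}\le\|\mathbf u+t\mathbf v\|_2-1+\frac52\delta\le t\langle\mathbf u,\mathbf v\rangle+3t^2.$$
Divide by $t$, and repeat with $-\mathbf v$. □

Fix a set $V$ of $s\ge3$ column indices. Define the weights
$$r_i:=\frac{\|(\mathbf a_i)_V\|_2}{\sqrt s},\qquad W(\mathcal I):=\frac1m\sum_{i\in\mathcal I}r_i.$$
Let $\boldsymbol\omega$ be uniformly distributed among unit vectors supported on $V$. Then $|\langle\mathbf a_i,\boldsymbol\omega\rangle|$ has the law of $r_iZ$, where $Z:=\sqrt s\,|\omega_j|$ for any $j\in V$.

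We record some facts about $Z$. Clearly $\mathbb EZ^2=1$. For a standard Gaussian $\mathbf g\in\mathbb R^s$, we have $\mathbb EZ=\lambda\sqrt s/\mathbb E\|\mathbf g\|_2$. The bounds $s/\sqrt{s+1}\le\mathbb E\|\mathbf g\|_2\le\sqrt s$ of [8, Proposition 8.1] therefore give
$$\lambda\le\mathbb EZ\le\lambda\sqrt{1+1/s}\le1.\tag{6}$$

The density of $Z$ is proportional to $(1-z^2/s)^{(s-3)/2}$ on $[0,\sqrt s]$, and so it is log-concave. The tail function of $Z$ is then log-concave too, and it equals one at zero. Consequently,
$$\mathbb P(Z>y+z)\le\mathbb P(Z>y)\,\mathbb P(Z>z)\qquad\text{for }y,z\ge0.$$
Setting $\psi(z):=\mathbb E(Z-z)_+$ and integrating the tail, we get $\psi(y+z)\le\mathbb P(Z>y)\psi(z)$. Markov's inequality, and the identity $\mathbb E(Z-z)_+^2=2\int_0^\infty\psi(y+z)\,dy$, now yield
$$\psi(2z)\le z^{-2}\psi(z),\qquad\mathbb E(Z-z)_+^2\le\min\{1,2\psi(z)\}\qquad\text{for }z>0.\tag{7}$$

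Rows nearly orthogonal to $\mathbf u$ can be detected through the curvature of $\|\mathbf A\cdot\|_1$ at $\mathbf u$. This idea is related to the stable recovery of a measure from its cosine transform [3]. For $t>0$, define
$$D_i(\mathbf u,t):=\mathbb E|\langle\mathbf a_i,\mathbf u+t\boldsymbol\omega\rangle|-|\langle\mathbf a_i,\mathbf u\rangle|,\qquad D(\mathbf u,t):=\frac1m\sum_{i=1}^mD_i(\mathbf u,t).$$
Since $\boldsymbol\omega$ is symmetric and $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$,
$$D_i(\mathbf u,t)=\mathbb E\big(tr_iZ-|\langle\mathbf a_i,\mathbf u\rangle|\big)_+\in[0,tr_i].\tag{8}$$

**Lemma 4.** *Suppose that $\mathbf A$ satisfies $\mathrm{SPEP}(36s,\varepsilon)$ with $\varepsilon\le1$. For every choice of $V$,*
$$\frac1m\sum_{i=1}^mr_i\ge1-\varepsilon-\frac1{2s}.\tag{9}$$
*Moreover, for every unit vector $\mathbf u\in\Sigma_{16s}^{\rm eff}$ and $0<t\le1/4$,*
$$\frac{\lambda t^2}2\Big(1-\frac1s-t\Big)-\lambda\varepsilon t\le D(\mathbf u,t)\le\frac{\lambda t^2}2+\lambda\varepsilon t.\tag{10}$$

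*Proof.* We have $(\mathbb EZ)\frac1m\sum_ir_i=\frac1m\mathbb E\|\mathbf A\boldsymbol\omega\|_1\ge\lambda(1-\varepsilon)$. Together with (6) and $(1+1/s)^{-1/2}\ge1-1/(2s)$, this gives (9).

For $0\le t\le1/4$, the vector $\mathbf u+t\boldsymbol\omega$ has $\ell_1$-norm at most $\frac{17}4\sqrt s$ and $\ell_2$-norm at least $\frac34$. Hence it is effectively $36s$-sparse. Consider the Lipschitz function
$$f(t):=\frac{\|\mathbf A(\mathbf u+t\boldsymbol\omega)\|_1}{\lambda m}-\|\mathbf u+t\boldsymbol\omega\|_2.$$
Except at finitely many points,
$$f'(t)=\frac{\langle\operatorname{sgn}(\mathbf A(\mathbf u+t\boldsymbol\omega)),\mathbf A\boldsymbol\omega\rangle}{\lambda m}-\Big\langle\frac{\mathbf u+t\boldsymbol\omega}{\|\mathbf u+t\boldsymbol\omega\|_2},\boldsymbol\omega\Big\rangle.$$
Thus (3) gives $|f(t)-f(0)|\le\varepsilon t$. Taking expectations,
$$\big|D(\mathbf u,t)-\lambda\big(\mathbb E\|\mathbf u+t\boldsymbol\omega\|_2-1\big)\big|\le\lambda\varepsilon t.$$
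Put $\zeta=\langle\mathbf u,\boldsymbol\omega\rangle$, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1/s$. Then (10) follows by taking expectations in
$$\frac{t^2}2\ge\|\mathbf u+t\boldsymbol\omega\|_2-(1+t\zeta)=\frac{t^2(1-\zeta^2)}{\|\mathbf u+t\boldsymbol\omega\|_2+1+t\zeta}\ge\frac{t^2(1-\zeta^2)}{2(1+t)}.\qquad\square$$

The next lemma plays the role of [7, Corollary 3]. The last step of its proof is standard, see [10].

**Lemma 5.** *Suppose that $\mathbf A$ satisfies $\mathrm{SPEP}(36s,\varepsilon)$ with $\varepsilon\le1$, and that $W(\mathcal I_{\rm nonsat}(\mathbf x))>\varepsilon$. Then every solution $\mathbf x^\sharp$ of (1) with $\mathbf y=\mathcal S(\mathbf{Ax})$ satisfies*
$$\|\mathbf x-\mathbf x^\sharp\|_2\le\frac1{\sqrt s}\min_{|S|=s}\|\mathbf x_{\overline S}\|_1.\tag{11}$$

*Proof.* Write $\mathcal I=\mathcal I_{\rm nonsat}(\mathbf x)$. Suppose that a unit vector $\mathbf u\in\Sigma_{16s}^{\rm eff}$ were orthogonal to all $\mathbf a_i$ with $i\in\mathcal I$. Then (6), (8), and (10) would give
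$$\lambda tW(\mathcal I)\le D(\mathbf u,t)\le\lambda t^2/2+\lambda\varepsilon t,$$
which is false for small $t$.

The vector $\mathbf v=\mathbf x-\mathbf x^\sharp$ is orthogonal to these rows, so $\|\mathbf v\|_2\le\|\mathbf v\|_1/(4\sqrt s)$. In particular, $\|\mathbf v_S\|_1\le\|\mathbf v\|_1/4$ whenever $|S|=s$. From $\|\mathbf x^\sharp\|_1\le\|\mathbf x\|_1$, we also get $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\|\mathbf x_{\overline S}\|_1$. Hence $\|\mathbf v\|_1\le4\|\mathbf x_{\overline S}\|_1$, and (11) follows. □

### 2.2 Main result

Combined with Lemma 3, the following statement gives Theorem 1(a) with $c=10^{-13}$. It also covers vectors that are only effectively sparse.

**Proposition 6.** *Let $\beta\ge2$, $\kappa\ge0$, and let $s$ be an integer with $(1+\kappa)\beta<s\le N$. Suppose that $\mathbf A$ satisfies (4) and $\mathrm{SPEP}(36s,\varepsilon)$ with $\varepsilon=10^{-6}\varepsilon_*$. Then (11) holds for every $\mathbf x\in\Sigma_s^{\rm eff}$ with $\|\mathbf x\|_2\le\beta\mu$.*

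*Proof.* Note that $s\ge3$. Let $V$ index $s$ columns of smallest Euclidean norm. Then (4) gives $\frac1m\sum_ir_i^2\le1+\kappa$. With (9), this implies
$$\frac1m\sum_{i=1}^m(r_i-1)^2\le\kappa+2\varepsilon+\frac1s.\tag{12}$$

The case $\mathbf x=\mathbf 0$ is trivial. Otherwise, set
$$\mathbf u:=\mathbf x/\|\mathbf x\|_2,\qquad h_i:=|\langle\mathbf a_i,\mathbf u\rangle|,\qquad\mathcal I:=\{i:h_i<1/\beta\}.$$
Since $\mathcal I\subseteq\mathcal I_{\rm nonsat}(\mathbf x)$, Lemma 5 reduces our task to proving that $W(\mathcal I)>\varepsilon$. With $T:=1/(2\beta)$, we estimate in two ways the quantity
$$J:=\frac1m\sum_{i=1}^mJ_i,\qquad J_i:=\int_\varepsilon^TD_i(\mathbf u,t)\frac{dt}{t^3}.$$

*Lower bound.* The choice of $\varepsilon$ gives $\ln(T/\varepsilon)=\kappa\beta/\lambda+\ln(5\cdot10^5)\ge\kappa\beta/\lambda+13$. Integrating (10), and using $s\ge3$ and $T\le1/4$, we obtain
$$\begin{aligned}J&\ge\frac\lambda2\Big(1-\frac1s\Big)\ln\frac T\varepsilon-\frac{\lambda T}2-\lambda\\&\ge\frac{\kappa\beta}2-\frac{\kappa\beta}{2s}+\Big(\frac{13}3-\frac98\Big)\lambda\ \ge\ \frac{\kappa\beta}2-\frac{\kappa\beta}{2s}+2.5.\end{aligned}\tag{13}$$

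*Rows in $\mathcal I$.* By (8), $J_i\le r_i/\varepsilon$.

*Rows outside $\mathcal I$.* We claim that
$$J_i\le\frac\beta2\Big((r_i-1)^2+\frac{4D_i(\mathbf u,T)}T\Big).\tag{14}$$
This is clear if $r_i=0$. Otherwise, put $z_i=h_i/(Tr_i)$. Extend the integral down to zero and substitute $y=1/t$. By (8),
$$J_i\le\mathbb E\int_{1/T}^\infty(r_iZ-h_iy)_+\,dy=\frac{r_i^2\,\mathbb E(Z-z_i)_+^2}{2h_i}\le\frac\beta2r_i^2\,\mathbb E(Z-z_i)_+^2.$$
Since $r_i^2\le(r_i-1)^2+2r_i$, the second estimate in (7) gives
$$r_i^2\,\mathbb E(Z-z_i)_+^2\le(r_i-1)^2+4r_i\psi(z_i).$$
Finally, $r_i\psi(z_i)=D_i(\mathbf u,T)/T$, which proves (14).

*Comparison.* As $\varepsilon\le T/8$, (10) gives $D(\mathbf u,T)\le T^2/2$. Summing the bounds on the $J_i$ and using (12),
$$J\le\frac{W(\mathcal I)}\varepsilon+\frac\beta2\Big(\kappa+2\varepsilon+\frac1s+2T\Big)\le\frac{W(\mathcal I)}\varepsilon+\frac{\kappa\beta}2+\frac\beta{2s}+0.6.$$
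The terms $\kappa\beta/2$ here and in (13) cancel, leaving
$$\frac{W(\mathcal I)}\varepsilon\ge1.9-\frac{(1+\kappa)\beta}{2s}\ge1.4.\qquad\square$$

**Remark.** Suppose that the inequality in (2) is known only for $\ell$-sparse vectors, with $\delta\le1$. The usual splitting into blocks of $\ell$ entries of decreasing size gives $\mathrm{RIP}(k,\delta+2\sqrt{k/\ell})$. The threshold $\varepsilon_*^2$ therefore also applies to the property on exactly sparse vectors, once its order exceeds a large enough multiple of $s/\varepsilon_*^4$.

**Remark.** A Gaussian matrix satisfies $\mathrm{RIP}(k,\delta)$ with probability at least $1-2e^{-c\delta^2m}$ when $m\ge C\delta^{-2}k\ln(eN/k)$, by [15, Lemma 2.1]. By the chi-square tail bound, it satisfies (4) for $\kappa=1/\beta$ with probability at least $1-e^{-mN/(8\beta^2)}$. Hence, for $\beta\ge2$, $\beta+1<s\le N$, and $m\ge C\beta^4s\ln(eN/s)$, the approximate recovery in [7, Theorem 1(b)] is exact with probability at least $1-3e^{-cm/\beta^4}$. We do not claim that $\beta^4$ is the optimal dependence for Gaussian matrices.

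## 3 The regime of complete saturation

We now build the matrices of Theorem 1(b). We first design a distribution for a single row and then sample from it.

### 3.1 Auxiliary lemmas

Fix $\beta\ge2$, $0<\theta\le1/4$, and a unit vector $\mathbf x_0$. Put
$$\eta:=1-\theta^2,\qquad\tau:=\frac1{\eta^2\beta},\qquad\text{so that}\quad\tau\le\frac{1.14}\beta<\lambda.$$
For $t\ne0$, define
$$\xi(t):=\operatorname{sgn}(t)\max\{|t|,\theta\},\qquad w(t):=\max\Big\{w_0,\frac\tau{|\xi(t)|}\Big\}.$$
The function $\xi$ opens a gap around zero, and $w$ is the stretching factor.

We choose $w_0\in(0,1]$ so that $\mathbb E[1/w(g)]=1$ for $g\sim\mathcal N(0,1)$. This is possible because the expectation is continuous in $w_0$, is at most one for $w_0=1$, and tends to $\mathbb E|\xi(g)|/\tau\ge\lambda/\tau>1$ as $w_0\to0$.

Let $G$ have density $1/w$ with respect to the standard Gaussian law. Let $\mathbf b$ be a standard Gaussian vector in $\mathbf x_0^\perp$, independent of $G$ and $g$. Our random row is
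$$\mathbf a:=\eta\,w(G)\big(\xi(G)\mathbf x_0+\mathbf b\big).\tag{15}$$

A random vector is called $K$-subgaussian if its inner product with each unit vector has $\psi_2$-norm at most $K$. The function $w$ is bounded above and below by positive constants depending only on $\beta$ and $\theta$. Thus $\mathbf a$ is symmetric and $K$-subgaussian with $K=K(\beta,\theta)$.

**Lemma 7.** *The vector (15) has the following properties.*

*(i) Almost surely, $|\langle\mathbf a,\mathbf x_0\rangle|>1/\beta$.*

*(ii) For every unit vector $\mathbf u$, $\big|\mathbb E|\langle\mathbf a,\mathbf u\rangle|-\lambda\big|\le\frac32\lambda\theta^2$.*

*(iii) If $\theta\ge\tau$, then $w\le1$. If $\theta<\tau$ and $1\le q<\infty$, then*
$$\mathbb E\,w(G)^q\le1+\lambda\int_0^\tau\Big(\frac\tau{\max\{t,\theta\}}\Big)^{q-1}dt.$$

*(iv) If $\theta\ge4\varepsilon_*$, then $\mathbb E\,\mathbf{aa}^\top=v_1\mathbf x_0\mathbf x_0^\top+v_2(\mathbf I-\mathbf x_0\mathbf x_0^\top)$ with $0\le v_1,v_2\le1+\kappa-\theta^2$.*

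*Proof.* For (i), note that $|\langle\mathbf a,\mathbf x_0\rangle|\ge\eta\tau=1/(\eta\beta)$.

For (ii), the stretching and the density cancel, so that
$$\mathbb E|\langle\mathbf a,\mathbf u\rangle|=\eta\,\mathbb E|\langle\xi(g)\mathbf x_0+\mathbf b,\mathbf u\rangle|.$$
Replacing $\xi(g)$ by $g$ turns the last expectation into $\lambda$. It changes that expectation by at most $\mathbb E(\theta-|g|)_+\le\lambda\theta^2/2$, because the density of $|g|$ is bounded by $\lambda$. The factor $\eta$ adds an error of at most $\lambda\theta^2$.

For (iii), use $\mathbb E\,w(G)^q=\mathbb E\,w(g)^{q-1}$. We have $w(g)\le1$ outside the event $E:=\{|\xi(g)|<\tau\}$, which is empty if $\theta\ge\tau$. On $E$, we have $|g|<\tau$ and $w(g)=\tau/\max\{|g|,\theta\}$.

For (iv), the covariance has the stated form with
$$v_1=\eta^2\,\mathbb E[w(g)\xi(g)^2],\qquad v_2=\eta^2\,\mathbb E\,w(g).$$
Let $B:=\mathbb E[w(g)\mathbf 1_E]$. If $\theta\ge\tau$, then $B=0$. Otherwise, $\tau/\theta\le(1.14/4)e^{\kappa\beta/\lambda}\le e^{\kappa\beta/\lambda-1}$, and so
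$$B\le\lambda\tau\Big(1+\ln\frac\tau\theta\Big)\le\tau\kappa\beta=\frac\kappa{\eta^2}.$$
In either case, $v_2\le\eta^2(1+B)\le\eta+\kappa$. Since $\mathbb E\,\xi(g)^2\le1+\theta^2$ and $|\xi(g)|\le1$ on $E$, we also have $v_1\le\eta^2(1+\theta^2+B)\le\eta+\kappa$. □

The passage from a distribution to a matrix uses standard empirical process bounds.

**Lemma 8.** *Let the rows of $\mathbf A$ be independent copies of a symmetric $K$-subgaussian vector $\mathbf a$. Let $\nu>0$, $1\le k\le N$, and $m\ge C_{K,\nu}\,k\ln(eN/k)$. With probability at least $3/4$,*
$$\Big|\frac1m\|\mathbf{Au}\|_1-\mathbb E|\langle\mathbf a,\mathbf u\rangle|\Big|\le\nu\qquad\text{for all unit }\mathbf u\in\Sigma_k^{\rm eff}.$$
*If $\mathbb E\,\mathbf{aa}^\top=\Lambda\mathbf I$ with $\Lambda\ge1/2$, then, also with probability at least $3/4$,*
$$\Big|\frac1m\|\mathbf{Au}\|_2^2-\Lambda\Big|\le\nu\qquad\text{for all unit }\mathbf u\in\Sigma_k^{\rm eff}.$$

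*Proof.* The set $U$ of unit vectors in $\Sigma_k^{\rm eff}$ is symmetric and has Gaussian width $\Gamma\le C\sqrt{k\ln(eN/k)}$, see [14, (3.3)]. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\mathbf u\in U}\Big|\frac1m\|\mathbf{Au}\|_1-\mathbb E|\langle\mathbf a,\mathbf u\rangle|\Big|\le\frac4m\mathbb E\sup_{\mathbf u\in U}\Big\langle\sum_i\epsilon_i\mathbf a_i,\mathbf u\Big\rangle\le\frac{CK\Gamma}{\sqrt m}.$$
The last step is Talagrand's comparison inequality [17, Corollary 8.6.3] for the $CK\sqrt m$-subgaussian vector $\sum_i\epsilon_i\mathbf a_i$.

For the second claim, the matrix deviation inequality [17, Theorem 9.1.1], applied to $\mathbf A/\sqrt\Lambda$, gives
$$\mathbb E\sup_{\mathbf u\in U}\Big|\frac{\|\mathbf{Au}\|_2}{\sqrt m}-\sqrt\Lambda\Big|\le\frac{CK^2\Gamma}{\sqrt m}.$$
Since $\Lambda\le CK^2$, both claims follow from Markov's inequality. □

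### 3.2 Main result

We prove Theorem 1(b) with an additional conclusion: after rescaling, the matrix is also a very accurate restricted isometry in the classical sense.

**Proposition 9.** *Under the assumptions of Theorem 1(b), there is a matrix $\mathbf A\in\mathbb R^{m\times N}$ satisfying $\mathrm{RIP}(k,64\varepsilon_*^2)$, $\mathrm{SPEP}(k,24\varepsilon_*)$, (5), and*
$$(1+\kappa-16\varepsilon_*^2)\|\mathbf u\|_2^2\le\frac1m\|\mathbf{Au}\|_2^2\le(1+\kappa)\|\mathbf u\|_2^2\qquad\text{for all }\mathbf u\in\Sigma_k^{\rm eff}.\tag{16}$$
*In particular, $\mathbf A$ satisfies (4).*

*Proof.* Take $\theta=4\varepsilon_*\le1/4$ in (15). We make the covariance a multiple of the identity by mixing in rare long rows. With $v_1,v_2$ from Lemma 7(iv), set
$$\Lambda:=1+\kappa-\frac{\theta^2}2,\qquad p:=\frac{\theta^4}{1+\kappa},\qquad d_j:=\Lambda-(1-p)v_j\in\Big[\frac{\theta^2}2,1+\kappa\Big].$$
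For an independent random sign $\epsilon$, let
$$\mathbf a':=p^{-1/2}\big(\sqrt{d_1}\,\epsilon\,\mathbf x_0+\sqrt{d_2}\,\mathbf b\big).$$
Let $\widetilde{\mathbf a}$ have the law of $\mathbf a$ with probability $1-p$, and the law of $\mathbf a'$ with probability $p$. This vector is symmetric, has covariance $\Lambda\mathbf I$, and is subgaussian with a constant depending only on $\beta$ and $\kappa$.

The long rows saturate too, since $|\langle\mathbf a',\mathbf x_0\rangle|\ge1/(\sqrt2\,\theta)>1/\beta$. They have little effect on first moments: for every unit vector $\mathbf u$,
$$p\,\mathbb E|\langle\mathbf a',\mathbf u\rangle|\le\sqrt{p(1+\kappa)}=\theta^2.$$
Together with Lemma 7(ii) and $p\le\theta^2$, this yields
$$\big|\mathbb E|\langle\widetilde{\mathbf a},\mathbf u\rangle|-\lambda\big|\le3\lambda\theta^2.$$

Apply Lemma 8 to $\widetilde{\mathbf a}$, with $\nu=\theta^2/2$ and with $\min\{9k,N\}$ in place of $k$. With probability at least $1/2$, the sampled matrix satisfies both $\mathrm{RIP}(9k,4\theta^2)$ and (16). It satisfies (5) almost surely. Since $4\theta^2=64\varepsilon_*^2\le1/4$, Lemma 3 gives $\mathrm{SPEP}(k,24\varepsilon_*)$. Finally, (4) follows by applying (16) to the standard basis vectors. □

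## 4 Other normalizations of the rows

The proof of Theorem 2 reuses the preceding tools. The one new point is a comparison between the weights $r_i$, which involve only $s$ columns, and the normalized row lengths $\rho_i:=\|\mathbf a_i\|_2/\sqrt N$.

### 4.1 Auxiliary lemma

**Lemma 10.** *Suppose that $3\le s\le N$ and that $\mathbf A$ satisfies $\mathrm{SPEP}(36s,\varepsilon)$ with $\varepsilon\le1$. For any choice of $V$, the set $\mathcal H_1:=\{i:r_i\ge2\rho_i\}$ satisfies $W(\mathcal H_1)\le50\varepsilon+13/s$.*

*Proof.* Let $V'$ be another set of $s$ column indices, possibly meeting $V$, with weights $r_i'$. Let $\mathbf g$ and $\mathbf g'$ be independent standard Gaussian vectors supported on $V$ and $V'$.

The vector $\mathbf g+\mathbf g'$ is $2s$-sparse and has expected norm at most $\sqrt{2s}$. Also, $\langle\mathbf a_i,\mathbf g+\mathbf g'\rangle$ is Gaussian with variance $s(r_i^2+r_i'^2)$. Taking expectations in the upper bound of (2) gives
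$$\frac1m\sum_i\sqrt{\frac{r_i^2+r_i'^2}2}\le1+\varepsilon.$$
Define $\Phi(r,r'):=\sqrt{(r^2+r'^2)/2}-(r+r')/2\ge0$. Applying (9) to both $V$ and $V'$, we get
$$\frac1m\sum_i\Phi(r_i,r_i')\le2\varepsilon+\frac1{2s}.\tag{17}$$

Now choose $V'$ uniformly at random, so that $\mathbb Er_i'\le(\mathbb Er_i'^2)^{1/2}=\rho_i$. The function $\Phi(r,\cdot)$ is convex and is nonincreasing on $[0,r]$. Hence, for $i\in\mathcal H_1$,
$$\mathbb E\,\Phi(r_i,r_i')\ge\Phi(r_i,\mathbb Er_i')\ge\Phi(r_i,r_i/2)=\Big(\sqrt{\tfrac58}-\tfrac34\Big)r_i\ge\frac{r_i}{25}.$$
Averaging (17) over $V'$ completes the proof. □

### 4.2 Main result

*Proof of Theorem 2(a).* Put
$$R:=2(2560\beta)^{1/(q-2)},\qquad t:=\frac1{16R\beta}\le\frac1{64},$$
where $R=2$ if $q=\infty$. The ratio $t/\varepsilon_q$ depends only on $q$. By Lemma 3 and a suitable choice of $c_q$ and $C_q$, we may assume that $\mathrm{SPEP}(36s,\varepsilon)$ holds with $\varepsilon=t/2000$, and that $s\ge1000/t$.

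Fix any $V$ of size $s$. For $\mathbf x\ne\mathbf 0$, define $\mathbf u$, $h_i$, and $\mathcal I$ as in the proof of Proposition 6. Lemma 10 gives $W(\mathcal H_1)\le t/20$. The set $\mathcal H_2:=\{i:2R\le r_i<2\rho_i\}$ is empty if $q=\infty$. For finite $q$,
$$W(\mathcal H_2)\le\frac2m\sum_{\rho_i>R}\rho_i\le\frac{2^{q+1}}{R^{q-1}}=\frac t{20}.$$

Consider $i\notin\mathcal I\cup\mathcal H_1\cup\mathcal H_2$ with $r_i>0$. Then $r_i<2R$ and $h_i\ge1/\beta$, so $z_i:=h_i/(2tr_i)\ge4$. By (7) and (8),
$$D_i(\mathbf u,t)=tr_i\psi(2z_i)\le\frac{tr_i\psi(z_i)}{16}=\frac{D_i(\mathbf u,2t)}{32}.$$
For all other indices, we use $D_i(\mathbf u,t)\le tr_i$.

Estimate (10) gives $D(\mathbf u,t)\ge t^2/3$ and $D(\mathbf u,2t)\le2t^2$. Therefore
$$\frac{t^2}3\le t\,W(\mathcal I)+\frac{t^2}{10}+\frac{t^2}{16}.$$
It follows that $W(\mathcal I)\ge t/6>\varepsilon$, and Lemma 5 gives exact recovery. □

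*Proof of Theorem 2(b).* Take $\theta=\sqrt{\delta/2}\le1/4$ in (15), and recall that $\tau\le2/\beta$. If $q=\infty$, choosing $C_\infty\ge8$ ensures that $\theta\ge\tau$, so that $w\le1$.

If $q$ is finite, we claim that $\mathbb E\,w(G)^q\le3/2$. This is immediate if $\theta\ge\tau$. Otherwise, the integral in Lemma 7(iii) is at most
$$\frac{q-1}{q-2}\,\tau^{q-1}\theta^{2-q}\quad\text{if }q>2,\qquad\qquad\frac\tau{2-q}\quad\text{if }1\le q<2.$$
The first expression is at most $1/2$ when $\delta\ge C_q\varepsilon_q^2$ with $C_q$ large enough. The second is at most $1/2$ when $\beta\ge4/(2-q)$, whatever the value of $\delta$. This proves the claim.

Sample $m=\lceil C'N\rceil$ independent rows $\mathbf a_i=\eta\,w(G_i)(\xi(G_i)\mathbf x_0+\mathbf b_i)$ from (15), where $C'$ is large in terms of $\beta$ and $\delta$. Then (5) holds almost surely. By Lemma 7(ii), and by Lemma 8 with $k=N$ and $\nu=\lambda\theta^2/2$, the matrix satisfies $\mathrm{RIP}(N,\delta)$ with probability at least $3/4$.

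It remains to control the row lengths. The law of $G$ does not depend on $N$, and
$$\|\xi(G)\mathbf x_0+\mathbf b\|_2^2=\xi(G)^2+\|\mathbf b\|_2^2$$
exceeds $1.21N$ with probability exponentially small in $N$. By a union bound, $\rho_i\le1.1\,w(G_i)$ holds for all $i$ with probability tending to one as $N\to\infty$. For finite $q$, the law of large numbers also gives $\frac1m\sum_iw(G_i)^q\le1.6$ with probability tending to one.

In every case, then, $M_q(\mathbf A)\le1.1\cdot1.6<2$ with probability tending to one, at a rate independent of $\mathbf x_0$. For large $N$, all the required properties hold simultaneously with positive probability. □
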